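# Learning mean-field neural networks from infinite-dimensional data: a sharp trade-off between samples and computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer networks in the mean-field regime generalize at the rate $n^{-1/2}$ even on infinite-dimensional inputs, but the training guarantees that accompany this rate cost $\exp(O(\sqrt n))$ operations. We determine how accurately these networks can be learned with $n$ samples and $T$ operations. For a polynomial spectrum of order $s$, we give an algorithm whose risk is
$$O\big((\log n)^{-2}(\log T)^{-4s-2}\big)$$
for every input distribution. This law holds from polynomial $T$ up to $T\approx\exp(n^{1/(8s+4)})$, where it meets the statistical rate. An unconditional statistical query lower bound matches it, up to a constant for periodic activations and up to $\sqrt{\log n}$ for every non-constant activation, including $\tanh$. At polynomial $T$, the law coincides to the same precision with the minimax risk of linear estimators. Under a lattice-based hypothesis, no polynomial-time algorithm achieves better than a logarithmic rate for periodic or $\tanh$ activations. Feature learning therefore has an exponential statistical advantage on this class, but the advantage is not available in polynomial time.

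## 1 Introduction

Curves, fields and kernel embeddings of graphs are naturally treated as elements of an infinite-dimensional Hilbert space. Nonparametric regression on such inputs typically has logarithmic minimax rates (Mas, 2012; Meister, 2016). One hopes that neural networks escape these rates by learning features.

Nishikawa et al. (2022) studied this possibility for two-layer networks in the mean-field regime, where a network is described by a distribution $\pi$ over neurons. They regularize with $\lambda_2\mathrm{KL}(\pi\|\nu)$ for a Gaussian prior $\nu$, and prove a generalization bound of order $n^{-1/2}$ at $\lambda_2=n^{-1/2}$. They also extend the particle methods of Nitanda et al. (2021) and Oko et al. (2022) to Hilbert space, at a cost of $\exp(O(1/\lambda_2))$. In their experiments, the trained network outperforms ridge regression and the Nadaraya–Watson estimator, which they attribute to feature learning.

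Two questions remain. Does the network provably beat every non-adaptive estimator? If so, how much of that advantage can be obtained with a given amount of computation? Analyzing the regularized objective cannot settle the second question. A learner may use a different objective or model, and may spend extra samples to save time.

**Our contributions.** We answer both questions for the class of networks with $\mathrm{KL}(\pi\|\nu)\le R$. The assumptions of Nishikawa et al. (2022) correspond to $s=2+\gamma$ below.

- We give an algorithm with risk $O((\log n)^{-2}(\log T)^{-4s-2})$. It reaches the rate $n^{-1/2}$ in $\exp(O(n^{1/(20+8\gamma)}))$ operations, compared with the earlier $\exp(O(\sqrt n))$.
- We prove a lower bound for statistical query algorithms that matches in both $n$ and $T$, up to $\sqrt{\log n}$ in general and up to a constant for periodic activations. Both bounds extend to arbitrary spectra. A conditional lower bound in terms of $T$ alone applies to all algorithms.
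- We show that the minimax risk is $n^{-1/2}$ up to logarithms, whereas the best linear estimator has risk $(\log n)^{-4s-4}$, again up to $\sqrt{\log n}$ in general.

**Other related works.** In finite dimension, Takakura and Suzuki (2024) separate mean-field networks from linear estimators on a KL-restricted class. Mousavi-Hosseini et al. (2024) learn multi-index models by mean-field Langevin dynamics, in time exponential in an effective dimension. Neither gives a joint characterization of samples and time. On other classes, learned features do bring a computational advantage (e.g., Barzilai, 2026).

The two ends of our trade-off resemble two algorithms for halfspaces with margin $\delta$. Ben-David and Simon (2000) use polynomially many samples and time $\exp(\tilde O(\delta^{-2}))$. Shalev-Shwartz et al. (2011) use $\exp(\tilde O(\delta^{-1}))$ samples and time. Continuous trade-offs are known for specific random problems (Raghavendra et al., 2017; Wein et al., 2019), while our algorithm is distribution-free.

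Our upper bound combines random features (Rahimi and Recht, 2007), deconvolution kernels (Stefanski and Carroll, 1990) and the soft-covering idea of Wyner (1975). The lower bounds adapt the near-orthogonality arguments of Barron (1993), Blum et al. (1994) and Song et al. (2017), and the reduction of Song et al. (2021).

## 2 Problem setting and the scaling law

This section fixes the model and the assumptions, and then states the main result.

**Neural network model.** Let $(e_j)_{j\ge1}$ be an orthonormal basis of a Hilbert space $\mathcal H$. For a distribution $\pi$ of $(a,w)\in\mathbb R\times\mathcal H$, put
$$h_\pi(x)=\mathbb E_\pi[\sigma_1(a)\sigma_2(\langle w,x\rangle)],\qquad \mathcal F_R=\{h_\pi:\mathrm{KL}(\pi\|\nu)\le R\}.$$
Write $w=\sum_j\sqrt{\mu_j}\,\xi_je_j$, where $\sum_j\mu_j<\infty$. Under the prior $\nu$, the variables $a\sim N(0,\mu_0)$ and $\xi_j\sim N(0,1)$ are independent.

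Inputs lie in a bounded ellipsoid $\mathcal X=\{\sum_j\alpha_jx_je_j:\sum_jx_j^2\le1\}$, and we identify an input with its normalized coordinates $(x_j)$. Then
$$\langle w,x\rangle=\sum_jb_j\xi_jx_j,\qquad b_j:=\alpha_j\sqrt{\mu_j}.$$

**Notations.** Let $\log_+=\max\{\log,0\}$. For $k>0$, define $r(k)$ by
$$\sum_j\log_+\frac{b_j}{r(k)}=k.\tag{1}$$
This is the volumetric estimate of the radius needed to cover the ellipsoid with semi-axes $b_j$ by $e^k$ balls.

Norms and inner products of functions are those of $L^2(P)$, where $P$ is the input distribution. The constants $c,C>0$ depend only on $\sigma_1,\sigma_2,\nu,\mathcal X$ and on parameters declared fixed. An *operation* is a real arithmetic step, an evaluation of an elementary function, of $\sigma_2$ or of the loss derivative, or a draw of a standard random variable.

**Assumption 1.**

**(A1)** $b_1\ge b_2\ge\dots>0$ and $\sum_jb_j^2\le1$.

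**(A2)** Labels lie in $[-1,1]$. The loss $\ell(z,y)$ is convex and 1-smooth in $z\in\mathbb R$, and $|\ell(0,y)|,|\partial_z\ell(0,y)|\le2$.

**(A3)** $|\sigma_1|,|\sigma_2|\le1$. The function $\sigma_1$ is continuous, and $\sigma_2\in C^2$ has bounded first and second derivatives.

**(A4)** $\sigma_1$ is odd and not identically zero, and $\sigma_2$ is not constant.

**Remark.** The bound in (A1) is a normalization, obtained by rescaling the argument of $\sigma_2$. Condition (A4) is used only for lower bounds. Nishikawa et al. (2022) assume $\mu_j\asymp j^{-2}$ and $\alpha_j\asymp\mu_j^{(1+\gamma)/2}$, so that $b_j\asymp j^{-(2+\gamma)}$. Their experiments use $\sigma_1=\sigma_2=\tanh$.

**Learning problem.** The *risk* of a learner is the supremum of $\mathbb E\|\hat g-h\|^2$ over all $P$ on $\mathcal X$, all $h\in\mathcal F_R$, and all label distributions with $\mathbb E[Y|X]=h(X)$.

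A learner receives either $n$ i.i.d. samples or answers to statistical queries (Kearns, 1998). An *$(n,T)$-query algorithm* adaptively chooses at most $T$ functions $q(x,y)\in[-1,1]$. For each, it receives $\mathbb Eq(X,Y)$ up to an adversarial error of $n^{-1/2}$. Its computation and its output are otherwise unrestricted.

**Scaling law.** Our main result is the following.

**Theorem 2.** *Assume (A1)–(A4) and $b_j\asymp j^{-s}$. Fix $R\ge1$ and $\kappa\in(0,1/2)$, and put*
$$\mathcal E(n,T)=\frac1{(\log n)^2(\log T)^{4s+2}}.$$
*For large $n$ and $n^4\le T\le\exp(n^{1/(8s+4)-\kappa})$, the following hold.*

*(i) The algorithm of Section 4 has risk at most $C\mathcal E(n,T)$ using $n$ samples and $T$ operations. It achieves the same bound as an $(n,T)$-query algorithm.*

*(ii) Every $(n,T)$-query algorithm has risk at least $c\,\mathcal E(n,T)/\sqrt{\log n}$. If $\sigma_2$ is periodic, its risk is at least $c\,\mathcal E(n,T)$.*

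*Moreover, with $\exp(Cn^{1/(8s+4)})$ operations the algorithm has risk at most $Cn^{-1/2}$.*

Appendix A deduces this from Theorems 4 and 6. In this range, the algorithm attains risk $\epsilon$ along the curve $\log n\cdot(\log T)^{2s+1}\asymp\epsilon^{-1/2}$. Samples beyond those needed for generalization continue to reduce the training time.

## 3 Mean-field approximation by smoothing and deconvolution

A distribution in the KL ball can put mass of order $R/D^2$ on neurons shifted by a distance $D$ in the coordinates $\xi$. Finding them by sampling from the prior takes about $e^{D^2/2}$ draws.

We instead blur each neuron with Gaussian noise shaped by the input ellipsoid. If the noise in the pre-activation has variance $D^2r(k)^2/k$, then $e^{O(k)}$ random neurons cover all the blurred ones. A signed combination of biases, of total mass $O(e^t)$, then reduces the effective variance of the blur by a factor $t$. Thus $k$ is paid for in time and $t$ in samples.

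For $k,t\ge1$ and integers $i\ge0$, set
$$\lambda=\frac{r(k)^2}{kt},\qquad\Lambda=C_0e^t,\qquad\tau_i=2^i\sqrt\lambda,\tag{2}$$
where $C_0\ge1$ is the absolute constant in (7). We keep $n$ input coordinates and lift them to the unit sphere:
$$\bar x=\Big(\big(1-\textstyle\sum_{j\le n}x_j^2\big)^{1/2},x_1,\dots,x_n\Big)\in\mathbb R^{n+1}.$$
For $\xi\in\mathbb R^n$, let $B\xi=(0,b_1\xi_1,\dots,b_n\xi_n)$. A particle $\omega=(i,\varsigma,\beta,v)$ represents the neuron
$$\psi_\omega(x)=\Lambda\,\varsigma\,\sigma_2(\langle v,\bar x\rangle+\tau_i\beta).$$

Draw independently a level $i\ge0$ with probability $2^{-i-1}$, a uniform sign $\varsigma$, a standard Cauchy variable $\beta$, a vector $G\sim N(0,I_n)$ and a vector $U\in\mathbb R^{n+1}$. Put
$$v=BG+\tau_i\sqrt t\,U.$$
Let $Q_0$ be the law of $\omega$ when $U\sim N(0,I)$. Let $Q_1$ be its law when $U\sim N(0,\mathrm{diag}(q_j^2))$, where $q_0=1$ and $q_j=\max\{1,b_j/r(k)\}$. The particle distribution is $Q=(Q_0+Q_1)/2$.

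**Proposition 3.** *Assume (A1) and (A3). If $\mathrm{KL}(\pi\|\nu)\le R$, there is a probability density $\rho$ with respect to $Q$ such that $\tilde h=\mathbb E_Q[\rho(\omega)\psi_\omega]$ satisfies*
$$\sup_{\mathcal X}|\tilde h-h_\pi|\le C(1+R)\lambda+C\sqrt{(1+R)/n},\tag{3}$$
*and*
$$\mathbb E_Q[\rho\log\rho]\le C(1+R),\qquad\mathbb E_Q[\rho^2]\le V:=8\sqrt{1+8R}\;e^{2k}.\tag{4}$$

The proof is in Appendix B. The entropy bound controls generalization, and the second moment controls the required width.

## 4 Dual averaging over fixed particles

**Algorithm description.** We run entropic dual averaging on the weights of a fixed set of particles. The algorithm needs no knowledge of $P$ or $R$.

1. Draw $M=\lceil ne^{2k}\rceil$ independent particles from $Q$, with neurons $\psi_1,\dots,\psi_M$. For a probability vector $p$, write $g_p=\sum_mp_m\psi_m$.
2. Let $p^{(1)}$ be uniform and $\eta=1/(3\Lambda^2\sqrt n)$. For $l=1,\dots,n$, compute
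$$c^{(l)}_m=\partial_z\ell\big(g_{p^{(l)}}(X_l),Y_l\big)\psi_m(X_l),\qquad p^{(l+1)}_m\propto p^{(l)}_m\exp(-\eta c^{(l)}_m).$$
3. Output $\hat g=\frac1n\sum_{l=1}^ng_{p^{(l)}}$.

This takes $O(n^3e^{2k})$ operations. In the query version, $c^{(l)}_m$ is replaced by a query estimate of its expectation, clipped to $[-3\Lambda^2,3\Lambda^2]$. That version makes $nM$ queries.

The output is a two-layer network on $\bar x$, with biases and activation $\sigma_2$. It need not belong to $\mathcal F_R$.

**Risk analysis.** Write $L(g)=\mathbb E\ell(g(X),Y)$.

**Theorem 4.** *Assume (A1)–(A3), $k\ge1$ and $1\le t\le\frac14\log n$. For every distribution of $(X,Y)$ and every $h\in\mathcal F_R$, both versions of the algorithm satisfy*
$$\mathbb EL(\hat g)\le L(h)+C(1+R)\Big(\frac{r(k)^2}{kt}+\frac{e^{2t}}{\sqrt n}\Big).\tag{5}$$
*If $\ell(z,y)=\frac12(z-y)^2$ and $\mathbb E[Y|X]=h(X)$, then*
$$\mathbb E\|\hat g-h\|^2\le C\Big(\frac{(1+R)\,r(k)^2}{kt}\Big)^2+C(1+R)\frac{e^{2t}}{\sqrt n}.\tag{6}$$

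The proof is in Appendix C. With $k\asymp\log T$ and $t\asymp\log n$, the computational term is governed by $r(k)^2/(\log n\log T)$. In (5), it plays the role of the regularization parameter $\lambda_2$.

## 5 Computational lower bounds

We now show that the same quantity limits every query algorithm. The proofs are in Appendix D.

**A hard family.** The KL ball contains many nearly orthogonal functions of the required size.

**Lemma 5.** *Assume (A1), (A3) and (A4). There is a constant $C_1$ such that the following holds for $C\le n\le T$, $R\ge1$ and $K=\lceil C_1\log T\rceil$. Define $\delta$ by either*
$$\text{(a)}\quad\delta^2=\frac c{\sqrt{\log n}}\min\Big\{1,\frac{R\,b_K^2}{\log n\log T}\Big\}^2,$$
*or, provided $r(K)\ge1/n$,*
$$\text{(b)}\quad\delta^2=c\,\iota\,\min\Big\{1,\frac{R\,r(K)^2}{\log n\log T}\Big\}^2.$$
*Here $\iota=1$ if $\sigma_2$ is periodic, and $\iota=r(K)/\sqrt{\log n}$ otherwise. Then there are a distribution $P$ on $\mathcal X$ and $J\ge8T^3$ functions $f_i\in\mathcal F_R$ with*
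$$\|f_i\|\ge\delta,\qquad|\langle f_i,f_j\rangle|\le n^{-3}\|f_i\|\|f_j\|\quad(i\ne j).$$

**Statistical queries.** Near-orthogonality gives the lower half of the law.

**Theorem 6.** *In the setting of Lemma 5, every $(n,T)$-query algorithm has risk at least $\delta^2/4$. This remains true if the algorithm knows $P$ and the query error is reduced to $1/n$.*

For periodic activations, Theorems 4 and 6 therefore give the same computational term for an arbitrary spectrum, up to constants and to the constant in the argument of $r$.

As a second example, take analytic data with $b_j\asymp e^{-aj}$. Then (1) gives $r(k)=\exp(-\Theta(\sqrt k))$. For all activations satisfying (A3) and (A4), the optimal query risk is $\exp(-\Theta(\sqrt{\log T}))$ when $n^4\le T\le n^{c\log n}$. The rate $n^{-1/2}$ is reached in time $n^{O(\log n)}$.

**Arbitrary algorithms.** To remove the query restriction, we assume exponential hardness of the continuous learning with errors problem.

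**(H)** There is $c_0\in(0,1]$ such that, for all large $d$, no algorithm with $e^{c_0d}$ operations distinguishes the following two sources of independent pairs $(\zeta,\Theta)$ with advantage $1/2$. In both, $\zeta\sim N(0,I_d)$.

- In the first, $\Theta=\sqrt{8\pi d}\,\langle u,\zeta\rangle+Z\bmod2\pi$, for a hidden uniformly random unit vector $u$ and fresh noise $Z\sim N(0,1)$.
- In the second, $\Theta$ is uniform and independent of $\zeta$.

Bruna et al. (2021) give a quantum reduction to this problem from approximating worst-case lattice problems in dimension $d$ within polynomial factors. The best known algorithms for those problems take time $2^{\Theta(d)}$.

**Theorem 7.** *Assume (H), (A1), (A3), (A4) and $b_j\asymp j^{-s}$, and fix $R\ge1$. Consider a learner that uses at most $T$ operations and outputs a function that can be evaluated in $T$ operations. For large $T$, its risk is at least $c(\log T)^{-4s-4}$ if $\sigma_2$ is periodic, and at least $c(\log T)^{-4s-6}$ if $\sigma_2=\tanh$.*

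## 6 Comparison with non-adaptive estimators

An estimator is *linear* if $\hat g=\sum_{l\le n}Y_l\,\chi_l$, where the functions $\chi_l$ depend only on $X_1,\dots,X_n$ and on independent randomness. Kernel ridge regression with any fixed kernel is linear, and so is the Nadaraya–Watson estimator.

**Theorem 8.** *Assume (A1)–(A4) and $b_j\asymp j^{-s}$, and fix $R\ge1$. Let $\mathcal R_n$ and $\mathcal R_n^{\rm lin}$ be the infima of the risk over all estimators and over linear estimators, using $n$ samples. For large $n$,*
$$c\,n^{-1/2}(\log n)^{-2s-9/4}\le\mathcal R_n\le Cn^{-1/2},$$
$$c\,(\log n)^{-4s-9/2}\le\mathcal R^{\rm lin}_n\le C(\log n)^{-4s-4}.$$
*The last upper bound is attained in polynomial time. If $\sigma_2$ is periodic, then $\mathcal R_n^{\rm lin}\asymp(\log n)^{-4s-4}$.*

The proof is in Appendix E. To reach risk $\epsilon$, the network needs $O(\epsilon^{-2})$ samples, whereas every linear estimator needs $\exp(\epsilon^{-\Omega(1)})$. On the other hand, $\mathcal E(n,T)\asymp(\log n)^{-4s-4}$ for polynomial $T$. Hence, under (H) and for periodic activations, no polynomial-time learner improves on the best linear estimator by more than a constant factor.

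## 7 Conclusion

We determined how samples and computation jointly limit the learning of KL-bounded mean-field networks on infinite-dimensional data. One law connects the logarithmic rate of kernel methods to the polynomial rate of feature learning.

Two gaps remain. For non-periodic activations, the bounds in Theorem 2 differ by $\sqrt{\log n}$. The lower bound in both $n$ and $T$ is proved only for query algorithms. Our lower bounds also concern the worst case over the KL ball, so structured subclasses may be easier to learn.

---

# Appendix

## A Proof for Section 2

*Proof of Theorem 2.* Since $\sum_{j\le m}\log(m/j)\asymp m$ for large $m$, we have $\sum_j\log_+(b_j/r)\asymp r^{-1/s}$ as $r\to0$. Hence $r(k)\asymp k^{-s}$ for $k\ge1$.

For (i), apply (6) with $k=\frac1{16}\log T$ and $t=\frac\kappa2\log n$. The cost is $O(n^3T^{1/8})\le T$. The first term of (6) is $O(\mathcal E(n,T))$. The second is $O(n^{\kappa-1/2})$, which is also $O(\mathcal E(n,T))$ because
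$$\mathcal E(n,T)\ge(\log n)^{-2}n^{-1/2+(4s+2)\kappa}.$$

Part (ii) is Theorem 6, since $r(K)\ge1/n$ in the stated range. For the last claim, apply (6) with $t=1$ and $k=n^{1/(8s+4)}$. □

## B Proof for Section 3

### B.1 Auxiliary results

**Deconvolution kernels.** For $t\ge0$, define the even function
$$\varphi_t(\beta)=\frac1{2\pi}\int_{-1}^1(1-u^2)^4e^{tu^2/2}\cos(u\beta)\,du.$$
The amplitude $(1-u^2)^4e^{tu^2/2}$ and its first three derivatives vanish at $\pm1$. Its derivatives of order at most four are bounded by $Ce^t$. Four integrations by parts give $|\varphi_t(\beta)|\le Ce^t/(1+\beta^4)$. In particular, there is an absolute $C_0\ge1$ with
$$|\varphi_t(\beta)|\le C_0e^t\,p_{\rm C}(\beta),\tag{7}$$
where $p_{\rm C}$ is the standard Cauchy density. We also have $\int\beta^2|\varphi_0|<\infty$. Comparing Fourier transforms gives
$$\int\varphi_0=1,\qquad\varphi_t*N(0,t)=\varphi_0.\tag{8}$$

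**Second moments of densities.** Let $S(\mu\|\mu')=\int(d\mu/d\mu')^2d\mu'$. This functional is convex in $\mu$, and does not increase when the same map is applied to both measures. Appending a sign that is uniform and independent under $\mu'$ multiplies $S$ by at most 2, and adds at most $\log2$ to the KL divergence. For $q\ge1$, a Gaussian integral gives
$$S\big(N(m,1)\|N(0,q^2)\big)=\frac{q^2}{\sqrt{2q^2-1}}\,e^{m^2/(2q^2-1)}\le q\,e^{m^2/q^2}.\tag{9}$$

**Transport.** The inequality of Talagrand (1996) states that any law $\mu$ on $\mathbb R^n$ admits a coupling of $\xi\sim\mu$ and $G\sim N(0,I_n)$ with $\mathbb E\|\xi-G\|^2\le2\,\mathrm{KL}(\mu\|N(0,I_n))$.

### B.2 Proof of Proposition 3

*Construction.* Draw $(a,w)\sim\pi$ and let $\xi=(\xi_1,\dots,\xi_n)$. The law of $\xi$ has divergence at most $R$ from $N(0,I_n)$. Couple it with $G\sim N(0,I_n)$ so that $D=\xi-G$ satisfies $\mathbb E\|D\|^2\le2R$. Let $i$ be the least nonnegative integer with $\|D\|\le2^i$. Then $4^i\le1+4\|D\|^2$, so
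$$\mathbb E4^i\le1+8R.\tag{10}$$

Independently draw $U'\sim N(0,I_{n+1})$ and a standard Cauchy variable $\beta$, and put $v=B\xi+\tau_i\sqrt t\,U'$. Given all these variables, draw a sign $\varsigma$ with mean
$$\frac{\sigma_1(a)\varphi_t(\beta)}{\Lambda\,p_{\rm C}(\beta)},$$
which lies in $[-1,1]$ by (7). Let $\tilde\pi$ be the law of $(i,\varsigma,\beta,v)$. The bounds below show that $\tilde\pi\ll Q$, and we take $\rho=d\tilde\pi/dQ$.

*Approximation.* Since $\|\bar x\|=1$, the variable $\langle U',\bar x\rangle$ is standard normal. By (8),
$$\tilde h(x)=\mathbb E\Big[\sigma_1(a)\int\sigma_2(\langle B\xi,\bar x\rangle+\tau_i\beta)\,\varphi_0(\beta)\,d\beta\Big].$$
The kernel $\varphi_0$ is even and has integral 1. By Taylor's theorem, the inner integral differs from $\sigma_2(\langle B\xi,\bar x\rangle)$ by at most $C\tau_i^2=C\lambda4^i$. By (10), this contributes at most $C(1+R)\lambda$.

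The omitted part of the pre-activation is $\sum_{j>n}b_j\xi_jx_j=s_xZ$, where $s_x\le b_{n+1}\le n^{-1/2}$ and $Z$ is standard normal under $\nu$. The Donsker–Varadhan inequality gives
$$\mathbb E_\pi Z^2/4\le R+\log\mathbb E_\nu e^{Z^2/4}=R+\log\sqrt2.$$
Since $\sigma_2$ is Lipschitz, (3) follows.

*Entropy.* We compare with $Q_0\le2Q$. Under both $\tilde\pi$ and $Q_0$, the bias $\beta$ is Cauchy and independent of $(i,v)$. The same Markov kernel produces $(i,v)$ from $(i,\xi)$ under $\tilde\pi$, and from $(i,G)$ under $Q_0$. Data processing and the chain rule give
$$\mathrm{KL}(\tilde\pi\|Q)\le2\log2+R+\mathbb E\log2^{i+1}\le C(1+R).$$

*Second moment.* We compare with $Q_1\le2Q$. Under $\tilde\pi$,
$$v=BG+\tau_i\sqrt t\,U,\qquad U=U'+m,\qquad m=\frac{BD}{\tau_i\sqrt t}.$$
It therefore suffices to compare the two laws of $(G,i,U)$, at the cost of a factor 2 for the mixture and a factor 2 for the sign.

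The marginal law of $G$ is the same in both. Given $G$, the first law of $(i,U)$ is a mixture, over $D$, of the measures $\delta_i\otimes N(m,I)$. By (1) we have $\prod_jq_j\le e^k$. Since $b_j/q_j\le r(k)$, we also have
$$\sum_j\frac{m_j^2}{q_j^2}\le\frac{r(k)^2\|D\|^2}{4^i\lambda t}\le k.$$
Convexity, (9) and (10) give
$$S(\tilde\pi\|Q)\le4\,\mathbb E[2^{i+1}]\,e^{2k}\le8\sqrt{1+8R}\;e^{2k}.\qquad\square$$

## C Proof for Section 4

*Proof of Theorem 4.* Take $\rho$ and $\tilde h$ from Proposition 3. Let $\rho_m$ be the value of $\rho$ at the $m$-th particle, and let $Z=M^{-1}\sum_m\rho_m$. Define a comparator $p$ by $p_m=\rho_m/(MZ)$ if $Z\ge1/2$, and let $p$ be uniform otherwise.

*Accuracy of the comparator.* Chebyshev's inequality gives $\mathbb P(Z<1/2)\le4V/M$. On the complementary event,
$$|g_p(x)-\tilde h(x)|\le2\Big|\frac1M\sum_m\rho_m(\psi_m(x)-\tilde h(x))\Big|.$$
The summands are independent and centered, with second moments at most $4\Lambda^2V$. We always have $|g_p-\tilde h|\le2\Lambda$. Hence $\mathbb E\|g_p-\tilde h\|^2\le32\Lambda^2V/M$. Together with (3), this gives
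$$\Delta^2:=\mathbb E\|g_p-h\|^2\le C(1+R)^2\lambda^2+C(1+R)e^{2t}/n.\tag{11}$$

*Entropy of the comparator.* On either event,
$$\mathrm{KL}(p\|\mathrm{unif})\le\frac2M\sum_m\rho_m\log_+\rho_m+\log2.$$
By (4) and $u\log u\ge-1/e$, the expectation of the right side is at most $C(1+R)$.

*Regret.* By (A2), $|c^{(l)}_m|\le(2+\Lambda)\Lambda\le A:=3\Lambda^2$. For any loss vectors bounded by $A$ and any $p$, exponential weights satisfy (Cesa-Bianchi and Lugosi, 2006)
$$\sum_{l=1}^n\langle c^{(l)},p^{(l)}-p\rangle\le\frac{\mathrm{KL}(p\|\mathrm{unif})}\eta+\frac{\eta nA^2}2.$$
By convexity, $L(g_{p^{(l)}})-L(g_p)$ is at most the conditional expectation of the $l$-th summand, given the particles and the past. In the query version, it is at most that summand plus $2A/\sqrt n$. Averaging and applying Jensen's inequality, we obtain in both versions
$$\mathbb EL(\hat g)\le\mathbb EL(g_p)+C(1+R)e^{2t}/\sqrt n.\tag{12}$$

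For the well-specified squared loss, $L(g)-L(h)=\frac12\|g-h\|^2$. Then (11) and (12) give (6).

For a general loss, smoothness and $|h|\le1$ give $\mathbb EL(g_p)\le L(h)+3\Delta+\Delta^2/2$. Put $\lambda'=\lambda+e^{2t}/\sqrt n\le2$, so that $\Delta\le C(1+R)\lambda'$. If $(1+R)\lambda'\le2$, then (5) follows. This case includes $h=h_\nu$ with $R=0$. If $(1+R)\lambda'>2$, use the bound for $h_\nu$ together with $L(h_\nu)\le L(h)+6$. □

## D Proofs for Section 5

### D.1 Realizing ridge functions in the KL ball

Let $3\le m\le K$ be integers, and let $0<d_j\le b_j$ for $3\le j\le m$. Let $\zeta=(\zeta_3,\dots,\zeta_m)$ be standard normal, conditioned on $\|\zeta\|^2\le8K$. The excluded event has probability at most $2^{m/2}e^{-2K}\le e^{-K}$.

Define an input by
$$x_2=\frac12,\qquad x_j=\frac{d_j\zeta_j}{b_j\sqrt{32K}}\quad(3\le j\le m),\qquad x_j=0\quad(j>m),$$
and choose $x_1\ge0$ so that $\sum_jb_j^2x_j^2=b_1^2/2$. This is possible because $\sum_{j\ge2}x_j^2\le1/2$. Since $x_1^2\le1/2$, the input lies in $\mathcal X$. Let $P$ be its law.

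For $Z\sim N(0,1)$ and a real function $\phi$ with $\int|\phi|=1$, put
$$\tilde\sigma(u)=\mathbb E\sigma_2(u+b_1Z/\sqrt2),\qquad F_\phi(u)=\int\tilde\sigma(u+\beta)\phi(\beta)\,d\beta.$$

**Lemma 9.** *Let $y=(y_3,\dots,y_m)$ and $H=1+\int\beta^2|\phi|+K\sum_jy_j^2/d_j^2$. If $0\le\vartheta\le c\min\{1,R/H\}$, then some member of $\mathcal F_R$ equals $\vartheta F_\phi(\langle y,\zeta\rangle)$ almost surely under $P$.*

*Proof.* The function $u\mapsto\mathbb E_\nu\sigma_1(u+a)$ is odd. It is not identically zero, because Gaussian convolution is injective on bounded functions. Choose $a_0$ at which its value $c_1$ is positive.

Draw $\beta\sim|\phi|$. Translate $\nu$ by $a_0\,\mathrm{sign}\,\phi(\beta)$ in $a$, by $2\beta/b_2$ in $\xi_2$, and by $\sqrt{32K}\,y_j/d_j$ in each $\xi_j$ with $3\le j\le m$. Let $\pi'$ be the resulting mixture over $\beta$. Convexity of the divergence gives $\mathrm{KL}(\pi'\|\nu)\le CH$.

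Given $\beta$, the pre-activation has law $N(\beta+\langle y,\zeta\rangle,b_1^2/2)$. Therefore $h_{\pi'}=c_1F_\phi(\langle y,\zeta\rangle)$. Since $h_\nu=0$, the distribution $(1-\vartheta/c_1)\nu+(\vartheta/c_1)\pi'$ has the required properties. □

### D.2 Proof of Lemma 5

*The profile.* There is a real Schwartz function $\phi$ with $\int|\phi|=1$, $\hat\phi\in C_c^\infty(\mathbb R\setminus\{0\})$ and $F:=F_\phi\not\equiv0$. Otherwise the Fourier transform of $\tilde\sigma$, and hence that of $\sigma_2$, would be supported at 0. Then $\sigma_2$ would be a bounded polynomial, contradicting (A4).

We have $|F|\le1$. Apply the inequality $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$ to $f=\phi*N(0,\tau^2)$. Since $\hat\phi$ vanishes near 0,
$$\sup_u|\mathbb EF(u+\tau Z)|\le Ce^{-c\tau^2}.\tag{13}$$
Since $F$ is continuous and nonzero, for $\tau\ge1$ we have
$$\mathbb EF(\tau Z)^2\ge c/\tau,\qquad\text{and}\qquad\mathbb EF(\tau Z)^2\ge c\ \text{ if }\sigma_2\text{ is periodic}.\tag{14}$$
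The second bound holds because $F$ is then periodic. Put $t=C_1\log n$, where $C_1\ge8$ is chosen below.

*The axes.* We choose $m$, a nonincreasing sequence $(d_j)$ and $\varepsilon\le d_3$ such that
$$\prod_{j=4}^m(d_j/\varepsilon)\ge e^{K/2}.\tag{15}$$

In case (a), take $m=K$, $d_j=b_K$ and $\varepsilon=b_K/e$. The product is $e^{K-3}$.

In case (b), take $d_j=b_j$, $\varepsilon=r(K)/e$ and $m=\min\{K,\#\{j:b_j>r(K)\}\}$. If $m=K$, every factor is at least $e$. If $m<K$, all nonzero terms of (1) with $k=K$ have $j\le m$. The first three sum to at most $3\log n\le K/2$. Hence $m\ge4$ and (15) holds.

*The packing.* Take a maximal $2\sqrt t$-separated set in the ellipsoid with semi-axes $2\sqrt t\,d_j/\varepsilon$, $4\le j\le m$. Comparing volumes and using (15), it has $J\ge e^{K/2}\ge8T^3$ points. Give each point the additional coordinate $y_3=2\sqrt t\,d_3/\varepsilon$, which is at least the norm of its other coordinates. The resulting vectors satisfy
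$$\sqrt t\le\|y\|\le3\sqrt t\,d_3/\varepsilon,\qquad\sum_jy_j^2/d_j^2\le8t/\varepsilon^2.\tag{16}$$
For distinct $y,y'$ in the set and any real $\alpha$,
$$\|y-\alpha y'\|\ge\max\big\{|1-\alpha|y_3,\ 2\sqrt t-|1-\alpha|y_3\big\}\ge\sqrt t.$$

*Correlations.* For unconditioned $\zeta$, the last display shows that $\langle y,\zeta\rangle$ has conditional variance at least $t$ given $\langle y',\zeta\rangle$. Conditioning on $\|\zeta\|^2\le8K$ changes the expectation of a function bounded by 1 by at most $2e^{-K}$. By (13), for a sufficiently large $C_1$,
$$\big|\mathbb E_P[F(\langle y,\zeta\rangle)F(\langle y',\zeta\rangle)]\big|\le Ce^{-ct}+2e^{-K}\le n^{-5}.$$
By (14) and (16), $\mathbb E_PF(\langle y,\zeta\rangle)^2$ is at least $c/\sqrt{\log n}$ in case (a) and at least $c\iota$ in case (b). Both exceed $n^{-2}$ for large $n$. The normalized correlations are therefore at most $n^{-3}$.

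Finally, (16) gives $H\le CKt/\varepsilon^2$. Apply Lemma 9 with $\vartheta=c\min\{1,R\varepsilon^2/(Kt)\}$. □

### D.3 Proof of Theorem 6

Let $\bar f_i=f_i/\|f_i\|$. For an index set $I$, the Gram matrix of $(\bar f_i)_{i\in I}$ has all its eigenvalues within $|I|n^{-3}$ of 1. Hence
$$\sum_{i\in I}\langle u,\bar f_i\rangle^2\le1+|I|n^{-3}\qquad(\|u\|\le1).\tag{17}$$
In particular, at most $2n^2$ indices satisfy $|\langle u,\bar f_i\rangle|>1/n$.

In instance $i$, let $X\sim P$ and let $Y\in\{\pm1\}$ have conditional mean $f_i(X)$. Write a query as $q(x,y)=u_0(x)+yu_1(x)$, where $|u_1|\le1$. Its expectation is $\mathbb E_Pu_0+\langle u_1,f_i\rangle$. Let the oracle answer $\mathbb E_Pu_0$ whenever this is within $1/n$ of the truth.

Fix the algorithm's randomness. Consider the run in which every answer is $\mathbb E_Pu_0$, and let $g_0$ be its output. Since $\|f_i\|\le1$, this is the actual run for all but $2n^2T$ indices.

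If $\|g_0-f_i\|^2<\|f_i\|^2/2$, then $\langle g_0/\|g_0\|,\bar f_i\rangle^2>1/2$. This occurs for at most $2n^2$ indices. As $2n^2(T+1)\le J/2$, the squared error is at least $\delta^2/2$ on at least half of the instances. Averaging over $i$ and the randomness proves the claim. □

### D.4 Proof of Theorem 7

Let $d=\lceil(2/c_0)\log T\rceil$. Use the input distribution of Appendix D.1 with $m=K=d+2$ and $d_j=b_K$, so that $\zeta\in\mathbb R^d$. For a unit vector $u$, consider
$$f=\delta\sin\big(\sqrt{8\pi d}\,\langle u,\zeta\rangle\big).$$
For large $d$, we have $\|f\|^2\ge\delta^2/3$.

*Periodic activation.* Some frequency $\omega_0>0$ has a nonzero Fourier coefficient in $\tilde\sigma$. Take $\phi$ to be a sinusoid of this frequency restricted to one period of $\sigma_2$, with its phase chosen so that $F_\phi(z)=c\sin(\omega_0z)$. Lemma 9 applies with $H\le CK^2/b_K^2$. It shows that $f$ agrees $P$-almost surely with some $h\in\mathcal F_R$ when $\delta=cK^{-2s-2}$.

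*The activation $\tanh$.* Take $\phi(\beta)=\cos\beta\cdot\mathbf 1\{|\beta|\le6\pi K\}/(24K)$. The function $\tilde\sigma'$ is even, is $O(e^{-2|z|})$, and has a positive Fourier transform. Integration by parts gives
$$24K\,F_\phi(z)=-\int_{-6\pi K}^{6\pi K}\tilde\sigma'(z+\beta)\sin\beta\,d\beta=c\sin z+O(e^{-K})\qquad(|z|\le15K).$$
The argument of the sine in $f$ lies in this range, and again $H\le CK^2/b_K^2$. With $\delta=cK^{-2s-3}$, some $h\in\mathcal F_R$ therefore satisfies $|h-f|=O(\delta e^{-K})$ almost surely.

*The distinguisher.* Given pairs $(\zeta,\Theta)$, discard those with $\|\zeta\|^2>8K$. From each remaining pair, form the input $X$ and draw $Y\in\{\pm1\}$ with mean $\sqrt e\,\delta\sin\Theta$.

For the first source in (H), $\mathbb E[Y|X]=f(X)$. Any $T$ such samples are within total variation distance $O(Te^{-K})=o(1)$ of samples with regression function $h$. For the second source, $Y$ is an independent fair sign.

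Suppose the learner has risk at most $\delta^2/1000$. Run it, and clip its output to $[-1,1]$ to obtain $g$. For the first source, Markov's inequality gives $\|g-f\|\le\|f\|/2$ with probability at least $0.9-o(1)$. In that case
$$\mathbb E[Yg(X)]=\langle f,g\rangle\ge\|f\|^2/2\ge\delta^2/6.$$
For the second source, this expectation is 0. Estimating it from $C\delta^{-4}$ fresh samples distinguishes the sources with advantage at least $1/2$. The total cost is $T\,\mathrm{poly}(d)\le e^{c_0d}$, contradicting (H). □

## E Proof for Section 6

*Proof of Theorem 8.* The upper bound on $\mathcal R_n$ is part of Theorem 2. For the lower bounds, apply Lemma 5 with $T=n$. It gives $\delta\asymp(\log n)^{-2s-9/4}$ in general, and $\delta\asymp(\log n)^{-2s-2}$ in the periodic case. We use labels in $\{\pm1\}$.

*Lower bound for linear estimators.* Condition on the inputs and on the estimator's randomness, whose joint law does not depend on $i$. Every square-integrable output lies in a fixed subspace of $L^2(P)$ of dimension at most $n$. Let $\Pi$ be the projection onto it. Summing (17) over an orthonormal basis of the subspace gives
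$$\sum_{i\le J}\|\Pi\bar f_i\|^2\le n(1+Jn^{-3})\le J/2.$$
The risk, averaged over $i$, is therefore at least $\delta^2/2$.

*Lower bound for all estimators.* The class $\mathcal F_R$ is convex, and it is symmetric because $\sigma_1$ is odd. Shrink the $f_i$ so that $\|f_i\|=\delta$, and let $m=\lceil2\delta\sqrt n\rceil$. For $\varsigma\in\{\pm1\}^m$, put
$$h_\varsigma=\frac1{2m}\sum_{i\le m}\varsigma_if_i\in\mathcal F_R.$$
The Gram matrix bound gives $\|h_\varsigma-h_{\varsigma'}\|^2\ge\frac{\delta^2}{2m^2}\,\mathrm{Ham}(\varsigma,\varsigma')$, where Ham is the Hamming distance. Since $|h_\varsigma|\le1/2$, neighboring sign vectors give sample laws with KL divergence at most $\frac43n\delta^2/m^2\le\frac13$. Their total variation distance is thus at most $1/2$.

By Assouad's lemma (Tsybakov, 2009), any estimator of a uniformly random $\varsigma$ then has expected Hamming error at least $m/4$. Decode $\hat g$ to the nearest $h_\varsigma$. This shows that the risk is at least $\delta^2/(32m)\ge c\delta/\sqrt n$.

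*Upper bound for linear estimators.* Take $k=t=\frac1{16}\log n$ and the particles of Section 4. Put $\Psi=M^{-1/2}(\psi_m)_m$, so that $\|\Psi(x)\|\le\Lambda$. Starting from $z_1=0$, iterate
$$g_l=z_l^\top\Psi,\qquad z_{l+1}=z_l-\eta\,(g_l(X_l)-Y_l)\Psi(X_l),\qquad\eta=\frac1{2\Lambda^2\sqrt n}.$$
The average $\hat g=\frac1n\sum_{l\le n}g_l$ is a linear estimator and is computed in polynomial time.

Let $z^*=M^{-1/2}(\rho_m)_m$ and $g^*=z^{*\top}\Psi$. Then $\mathbb E\|z^*\|^2\le V$ and $\mathbb E\|g^*-\tilde h\|^2\le\Lambda^2V/M$. Expand the square in the update, and use $2\langle g_l-h,g_l-g^*\rangle\ge\|g_l-h\|^2-\|g^*-h\|^2$. This gives
$$\mathbb E\|z_{l+1}-z^*\|^2\le\mathbb E\|z_l-z^*\|^2-\eta\,\mathbb E\big[\|g_l-h\|^2-\|g^*-h\|^2\big]+\eta^2\Lambda^2\big(\mathbb E\|g_l-h\|^2+1\big).$$
Since $\eta\Lambda^2\le1/2$, summing over $l$ and applying Jensen's inequality yields
$$\mathbb E\|\hat g-h\|^2\le2\,\mathbb E\|g^*-h\|^2+\frac{4\Lambda^2V+1}{\sqrt n}\le C\lambda^2+Cn^{-1/4}.$$
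The last step uses (3) and $\Lambda^2V=O(n^{1/4})$. Finally, $\lambda\asymp(\log n)^{-2s-2}$ by (2). □
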